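# A characterization of the Clarke generalized Jacobian by the chain rule

Claude

*Autonomous unpublished manuscript*

*Keywords:* Lipschitz maps; Generalized Jacobian; Chain rule; Plenary hull; Support function

## 1. Introduction

Consider a map $F$ from an open subset of $\mathbb R^n$ to $\mathbb R^m$ that is Lipschitz near $x_0$, and write $JF$ for its classical Jacobian matrix. The *Clarke generalized Jacobian* of $F$ at $x_0$ is
$$\mathcal JF(x_0)=\operatorname{co}\{\lim JF(x_k):\ x_k\to x_0,\ F\text{ is differentiable at }x_k\}.\tag{1}$$
For a real-valued function $f$, its support function is
$$f^\circ(x_0;u)=\limsup_{x\to x_0,\ t\to0^+}\frac{f(x+tu)-f(x)}t .$$

When $m>1$, the numbers $\langle v,F\rangle^\circ(x_0;u)$ do not determine the set (1). They determine only its *plenary hull* [3,12],
$$\operatorname{plen}\mathcal JF(x_0)=\{A:\ \langle Au,v\rangle\le\langle v,F\rangle^\circ(x_0;u)\text{ for all }u,v\},$$
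which can be strictly larger. Imbert [4] computed the support functions of both sets. The first is an upper limit of fluxes through small cubes. The second is
$$\sigma_{\operatorname{plen}\mathcal JF(x_0)}(M)=\inf\Big\{\sum_j\langle v_j,F\rangle^\circ(x_0;u_j):\ \sum_jv_ju_j^T=M\Big\}.\tag{2}$$
He applied the flux formula to the chain rule
$$\mathcal J(G\circ F)(x_0)\subset\operatorname{co}\{\mathcal JG(F(x_0))\circ\mathcal JF(x_0)\}.\tag{3}$$

We ask whether (3) singles out Clarke's definition. Could the plenary hull, or some other enlargement of $\mathcal JF$, obey the same rule? Could a better definition make the convex hull in (3) unnecessary?

**Definition 1.** A *derivative rule* $\mathcal D$ assigns a set $\mathcal DF(x)$ of $m\times n$ matrices to each germ at $x\in\mathbb R^n$ of a Lipschitz map $F$ into $\mathbb R^m$, for all $n,m\ge1$. We consider the following properties.

- **(S)** $\mathcal DF(x)=\{JF(x)\}$ whenever $F$ is strictly differentiable at $x$.
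- **(U)** The mapping $x\mapsto\mathcal DF(x)$ is upper semicontinuous.
- **(C)** $\mathcal D(G\circ F)(x)\subset\overline{\operatorname{co}}\{\mathcal DG(F(x))\circ\mathcal DF(x)\}$.

The rule $\mathcal J$ has all three properties [2, Section 2.6], [4, Theorem 4]. Our main result is a converse.

**Theorem 1.** *If a derivative rule satisfies* (S), (U) *and* (C), *then $\mathcal DF(x)\subset\mathcal JF(x)$ for all $F$ and $x$. If, moreover, $\mathcal DF(x)$ is always closed and convex, and contains $JF(x)$ whenever $F$ is differentiable at $x$, then $\mathcal D=\mathcal J$.*

We assume no sum rule, no bound in terms of Lipschitz constants, and no agreement with Clarke's subdifferential when $m=1$.

The proof has two stages. Factorizations into maps close to the identity give $\mathcal DF\subset\operatorname{plen}\mathcal JF$. To pass from the plenary hull to $\mathcal JF$, we use a formula which computes the support function of $\mathcal JF$ itself from scalar directional derivatives. It resembles (2), but decomposes the map $M^TF$ rather than the matrix $M$.

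**Definition 2.** Let $G$ be an $\mathbb R^n$-valued map, Lipschitz near $x_0\in\mathbb R^n$. A *lifted decomposition* of $G$ is a finite family of real functions $f_j$, Lipschitz near $(x_0,0)\in\mathbb R^n\times\mathbb R$, and of vectors $w_j=(u_j,\tau_j)\in\mathbb R^n\times\mathbb R$, such that, near $(x_0,0)$,
$$\sum_jf_j(x,0)\,u_j=G(x),\qquad\sum_j\tau_jf_j(x,y)=0.\tag{4}$$
Its *cost* is $\sum_jf_j^\circ((x_0,0);w_j)$.

**Theorem 2.** *Let $F$ be Lipschitz near $x_0$ and let $M$ be an $m\times n$ matrix. Then $\sigma_{\mathcal JF(x_0)}(M)$ is the infimum of the costs of the lifted decompositions of $M^TF$.*

*The extra variable cannot be omitted in general. There is a Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ with $\sigma_{\mathcal JF(0)}(I)=0$ such that $\sum_jf_j^\circ(0;u_j)\ge6$ whenever $F=\sum_jf_ju_j$ near $0$, with finitely many Lipschitz functions $f_j$ of two variables.*

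Formula (2) corresponds to the special choice $f_j=\langle v_j,F\rangle$, $\tau_j=0$. Our last theorem answers the second question.

**Theorem 3.** *No derivative rule satisfies* (S), (U) *and*
$$\mathcal D(G\circ F)(x)\subset\mathcal DG(F(x))\circ\mathcal DF(x).\tag{C$_0$}$$
*This remains true if* (S) *and* (U) *are replaced by the two requirements that $\mathcal DF(x)=\{JF(x)\}$ for affine $F$ and that $\mathcal D(F,G)(x)\subset\mathcal DF(x)\times\mathcal DG(x)$.*

The characterizations of $\mathcal J$ that we know of are *minimality* statements; see Páles and Zeidan [10], and Ioffe [5] for the related theory of fans and prederivatives. The second sentence of Theorem 1 adds only this easy half. The new part is maximality. Ioffe [6] developed an axiomatic theory of subdifferentials of real-valued functions, but in that setting the gap between a set and its plenary hull does not occur. For smooth functions of one variable, the chain rule was studied as a functional equation in [1].

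Chain rules without a convex hull are available in two other settings. Nesterov's lexicographic derivatives [8] are defined for a subclass of the Lipschitz maps. Warga's derivate containers (see [11]) attach a whole family of sets to each map. Theorem 3 shows that, under its assumptions, one set per map cannot do this for all Lipschitz maps.

Section 2 fixes notation. Section 3 compares $\mathcal D$ with the plenary hull, and Section 4 completes the proofs of Theorems 1 and 2. Theorem 3 is proved in Section 5. Section 6 treats normed spaces, and Section 7 examines the role of the assumptions.

## 2. Preliminaries

Matrices carry the operator norm and the scalar product $\langle\langle A,M\rangle\rangle=\operatorname{tr}(M^TA)$. We put $\sigma_{\mathcal A}(M)=\sup_{A\in\mathcal A}\langle\langle A,M\rangle\rangle$. A pair $(A,B)$ of matrices with the same number of columns is the matrix obtained by stacking them.

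Property (U) means that, for every $\eta>0$ and all $y$ near $x$, each element of $\mathcal DF(y)$ lies within $\eta$ of $\mathcal DF(x)$. A map $F$ is strictly differentiable at $x$ if the Lipschitz constant of $F-JF(x)$ on the ball $B(x,r)$ tends to $0$ with $r$.

We use (C) in its iterated form: a closed convex set containing all products $A_k\cdots A_1$, with $A_j\in\mathcal DF_j$ at the appropriate points, contains $\mathcal D(F_k\circ\dots\circ F_1)$. Two further properties of a rule will appear.

- **(P)** $\langle Au,v\rangle\le\langle v,F\rangle^\circ(x;u)$ for all $A\in\mathcal DF(x)$ and all $u,v$.
- **(L)** For linear $T$, we have $\mathcal D(F\circ T)(x)\subset\overline{\operatorname{co}}\{\mathcal DF(Tx)\,T\}$ and $\mathcal D(T\circ F)(x)\subset\overline{\operatorname{co}}\{T\,\mathcal DF(x)\}$.

Property (P) says that $\mathcal D\subset\operatorname{plen}\mathcal J$. It implies that $A^Tv=0$ whenever $\langle v,F\rangle$ vanishes near $x$. Property (L) follows from (S) and (C).

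## 3. Comparison with the plenary hull

In this section $\mathcal D$ satisfies (S), (U) and (C).

**Lemma 1.** *For every $d\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. If $H$ is $\mathbb R^d$-valued and $\delta$-Lipschitz near $x\in\mathbb R^d$, then $\|A-I\|\le\eta$ for all $A\in\mathcal D(\mathrm{id}+H)(x)$.*

**Proof.** Otherwise there are maps $H_k$, $\frac1k$-Lipschitz near points $x_k$, such that $\mathcal D(\mathrm{id}+H_k)(x_k)$ is not contained in the closed ball of centre $I$ and radius $\eta$. By (S) and (C), this persists after composition with translations. We may therefore assume that $x_k=2^{-k}e_1$ and $H_k(x_k)=0$.

Choose $r_k\le2^{-k-2}$ such that $H_k$ is $\frac1k$-Lipschitz on $B(x_k,r_k)$. These balls are disjoint. Let $\theta_k$ be a $\frac2{r_k}$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(x_k,r_k/2)$ and to $0$ outside $B(x_k,r_k)$. Then $\theta_kH_k$ is $\frac3k$-Lipschitz, and $H=\sum_k\theta_kH_k$ is $\frac3K$-Lipschitz on $B(0,2^{-K})$ for every $K$.

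Hence $\mathcal D(\mathrm{id}+H)(0)=\{I\}$ by (S). Since $H=H_k$ near $x_k$, this contradicts (U). $\square$

**Lemma 2.** *Every element of $\mathcal D(\mathrm{id},F)(x)$ has the form $(I,A)$. If a component of $F$ is affine near $x$, then the corresponding row of every element of $\mathcal DF(x)$ is the gradient of that component.*

**Proof.** We have $(\mathrm{id},F)=T_\lambda\circ E_\lambda\circ\iota$, where
$$\iota(x)=(x,0),\qquad E_\lambda(x,y)=(x,\,y+F(x)/\lambda),\qquad T_\lambda(x,y)=(x,\lambda y).$$
For large $\lambda$, Lemma 1 shows that every $B\in\mathcal DE_\lambda(x,0)$ lies within $\eta$ of the identity. The upper block of $T_\lambda B\iota$ then lies within $\eta$ of $I$. Apply (C) and let $\eta\to0$.

For the second assertion, write $F=T\circ(\mathrm{id},F)$, where the affine map $T$ computes the affine component from its first argument and copies the others from its second. Apply (C) again. $\square$

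Write the points of $\mathbb R^{n+1}$ as $(s,z,t)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R$, and let $e_s,e_t$ be the first and last basis vectors. The set
$$\Sigma=\{B:\ Be_s\in[0,\infty)\,e_s,\ \ Be_t=e_t\}$$
is closed, convex and stable under products.

**Lemma 3.** *Let $g$ be a real function, Lipschitz near $(s_0,z_0)$. Suppose that, near this point and for some $a>0$, we have $g(s',z)-g(s,z)\ge a(s'-s)$ whenever $s'>s$. Put $\Psi(s,z,t)=(g(s,z),z,t)$. Then $\mathcal D\Psi(s_0,z_0,t_0)\subset\Sigma$ for every $t_0$.*

**Proof.** Suppose first that $g(s,z)-s$ is $\delta$-Lipschitz, with $\delta$ given by Lemma 1 for $d=n+1$ and $\eta=1$. Let $B\in\mathcal D\Psi(s_0,z_0,t_0)$. By Lemma 2, all rows of $B$ but the first are those of the identity. By Lemma 1, $B_{ss}\ge0$.

The map $\Psi$ commutes with $T(s,z,t)=(s,z,\lambda t)$, $\lambda>0$. Thus $B$ lies in the closed convex hull of the matrices $T^{-1}B'T$ with $B'\in\mathcal D\Psi(s_0,z_0,\lambda t_0)$. The $(s,t)$ entry of such a matrix is $\lambda B'_{st}$, and $|B'_{st}|\le1$ by Lemma 1. Letting $\lambda\to0$ gives $B_{st}=0$, so $B\in\Sigma$.

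In general, put $\Psi_\tau=(1-\tau)\,\mathrm{id}+\tau\Psi$ for $0\le\tau\le1$. Its first component increases in $s$ at rate at least $\min(1,a)$. On a fixed product neighbourhood, $\Psi_\tau$ is therefore a homeomorphism onto an open set, and its inverse is Lipschitz uniformly in $\tau$. Moreover,
$$\Psi_{\tau'}\circ\Psi_\tau^{-1}=\mathrm{id}+(\tau'-\tau)(\Psi-\mathrm{id})\circ\Psi_\tau^{-1}.$$
For small $|\tau'-\tau|$, this map is of the type just treated. Hence $\Psi$ is a finite composition of such maps, and (C) applies. $\square$

**Proposition 1.** *Properties* (S), (U) *and* (C) *imply* (P).

**Proof.** By homogeneity and orthogonal changes of coordinates, we may take $u=e_1$ and $v=e_1$. Write $x=(s,z)$ and $F=(f,\hat F)$ with $f$ real-valued, and fix $c>f^\circ(x_0;e_1)$. The function $g(s,z)=cs-f(s,z)$ satisfies the hypothesis of Lemma 3. We have $F=\Theta\circ\Psi\circ\iota$, where
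$$\iota(s,z)=(s,z,s),\qquad\Psi(s,z,t)=(g(s,z),z,t),\qquad\Theta(r,z,t)=(ct-r,\ \hat F(t,z)).$$
By Lemma 2, every $C\in\mathcal D\Theta$ has first row $(-1,0,c)$. By Lemma 3, every $B\in\mathcal D\Psi$ lies in $\Sigma$. Therefore
$$(CB\iota)_{11}=(-1,0,c)\,B(e_s+e_t)=c-B_{ss}\le c.$$
Property (C) gives $A_{11}\le c$ for all $A\in\mathcal DF(x_0)$. $\square$

## 4. The support function of the generalized Jacobian

### 4.1. Lifted decompositions give upper bounds

**Proposition 2.** *Let $\mathcal D$ satisfy* (P) *and* (L). *If $M^TF$ has a lifted decomposition of cost $K$, then $\langle\langle A,M\rangle\rangle\le K$ for all $A\in\mathcal DF(x_0)$.*

**Proof.** Put $\Phi(x,y)=(F(x),f_1(x,y),\dots,f_k(x,y))$ and $\Phi_0(x)=\Phi(x,0)$. Take an element of $\mathcal D\Phi(x_0,0)$, and let $b_j$ be its row corresponding to $f_j$. By (P) and the second identity in (4),
$$\langle b_j,w_j\rangle\le f_j^\circ((x_0,0);w_j),\qquad\sum_j\tau_jb_j=0.$$
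It follows that
$$\sum_j\langle b_j,(u_j,0)\rangle=\sum_j\langle b_j,w_j\rangle\le K.$$
By (L), every element $(A,\zeta_1^T,\dots,\zeta_k^T)$ of $\mathcal D\Phi_0(x_0)$ then satisfies $\sum_j\langle\zeta_j,u_j\rangle\le K$.

Property (P) for $\Phi_0$ and the first identity in (4) give $M^TA=\sum_ju_j\zeta_j^T$. Taking traces, we get $\langle\langle A,M\rangle\rangle\le K$. Finally, $F$ is the composition of $\Phi_0$ with a linear projection, so (L) transfers this inequality to $\mathcal DF(x_0)$. $\square$

### 4.2. Construction of decompositions

**Proposition 3.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $\operatorname{div}G\le c$ almost everywhere near $x_0$. Then $G$ has lifted decompositions of cost at most $c+\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Let $L$ be a Lipschitz constant of $G$, and fix $\eta>0$. Take a smooth probability density $\chi$ supported in the unit ball, and put
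$$G_t(x)=\int G(x+tz)\chi(z)\,dz\qquad(t\in\mathbb R).$$
This map is $L$-Lipschitz in $x$ and in $t$. It is smooth for $t\ne0$, and $JG_t$ is then $CL/|t|$-Lipschitz in $x$, where $C$ depends only on $\chi$.

*A flux identity.* Let $\psi$ be a smooth compactly supported probability density on $\mathbb R$ with $\int|\psi'|\le\eta$. Put $\rho(v)=|S^{n-1}|^{-1}|v|^{-n}\psi(\log|v|)$. Then $\rho$ is a smooth compactly supported probability density on $\mathbb R^n$, and
$$\int|\operatorname{div}(\rho v)|\,dv=\int|\psi'|\le\eta.\tag{5}$$
For a smooth vector field $H$, integration by parts gives
$$-\int\langle\nabla\rho(v),H(x+yv)\rangle\,dv=y\int\rho(v)\,(\operatorname{div}H)(x+yv)\,dv.$$
This is a smooth version of the flux identity behind [4, Theorem 1]. Differentiating in $y$ and integrating by parts once more, we obtain
$$-\int\langle\nabla\rho(v),JH(x+yv)\,v\rangle\,dv=\int\big(\rho-\operatorname{div}(\rho v)\big)\,(\operatorname{div}H)(x+yv)\,dv.\tag{6}$$

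*The decomposition.* Choose $\delta>0$ with $\delta\int|\nabla\rho|\le\eta$. Divide a fixed cube containing $\operatorname{supp}\rho$ into cubes of side $h$, with centres $v_1,\dots,v_N$, and put $a_j=h^n\nabla\rho(v_j)$. Define
$$f_j(x,y)=\langle a_j,G_{\delta y}(x+yv_j)\rangle,\qquad w_j=(-v_j,1)\qquad(1\le j\le N),$$
$$f_0=-\sum_{j=1}^Nf_j,\qquad w_0=(0,1).$$
Let $Q=I+\sum_jv_ja_j^T$. Add to this family the $n$ components of $QG(x)$, paired with the vectors $(e_1,0),\dots,(e_n,0)$. All these functions are Lipschitz, and both identities in (4) hold.

*The cost.* Below, $o(1)$ refers to $h\to0$. Since $\int v\,\nabla\rho(v)^T\,dv=-I$, we have $Q=o(1)$. The $n$ added terms thus cost at most $nL\|Q\|=o(1)$.

For $j\ge1$, the point $x+yv_j$ does not change when $(x,y)$ moves in the direction $w_j$. Hence $f_j^\circ((x_0,0);w_j)\le\delta L|a_j|$. Together these terms cost at most $L\eta+o(1)$.

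It remains to estimate $f_0$. For $y\ne0$,
$$\partial_yf_0(x,y)\le-\sum_j\langle a_j,JG_{\delta y}(x+yv_j)\,v_j\rangle+\delta L\sum_j|a_j|.$$
The first term is a Riemann sum for the left side of (6), with $H=G_{\delta y}$. The map $v\mapsto JG_{\delta y}(x+yv)$ is bounded by $L$ and is $CL/\delta$-Lipschitz, *whatever the values of $x$ and $y\neq0$*. The Riemann sums therefore converge uniformly in $(x,y)$.

For $(x,y)$ near $(x_0,0)$ and $v\in\operatorname{supp}\rho$, we have $\operatorname{div}G_{\delta y}(x+yv)\le c$. Also $|\operatorname{div}G_{\delta y}|\le nL$. By (5), the right side of (6) is at most $c+nL\eta$. Integrating in $y$, we get
$$f_0^\circ((x_0,0);w_0)\le c+(n+1)L\eta+o(1).$$
The total cost is at most $c+(n+2)L\eta+o(1)$. Choose $\eta$ small, and then $h$ small. $\square$

**Proof of the formula in Theorem 2.** Proposition 2 with $\mathcal D=\mathcal J$ shows that every cost is at least $\sigma_{\mathcal JF(x_0)}(M)$. Conversely, let $c>\sigma_{\mathcal JF(x_0)}(M)$. By (1),
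$$\operatorname{div}(M^TF)=\langle\langle JF,M\rangle\rangle\le c$$
almost everywhere near $x_0$. Apply Proposition 3 to a globally Lipschitz map that agrees with $M^TF$ near $x_0$. $\square$

Since $\mathcal JF(x_0)$ is closed and convex, this formula and Proposition 2 give the following.

**Corollary 1.** *Every derivative rule satisfying* (P) *and* (L) *is contained in $\mathcal J$.*

**Proof of Theorem 1.** The inclusion $\mathcal D\subset\mathcal J$ follows from Proposition 1 and Corollary 1. Under the additional assumptions, (U) and closedness show that $\mathcal DF(x_0)$ contains every limit occurring in (1). Convexity then gives $\mathcal JF(x_0)\subset\mathcal DF(x_0)$. $\square$

### 4.3. The extra variable is needed

We now prove the second part of Theorem 2. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$F(re^{i\theta})=r\,(e^{5i\theta}+3e^{-3i\theta}).\tag{7}$$
This map is Lipschitz. The divergence of $re^{ik\theta}$ is $(k+1)\cos((k-1)\theta)$, so $\operatorname{div}F=0$ and $\sigma_{\mathcal JF(0)}(I)=0$.

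Let $f$ be Lipschitz near $0$ with $f(0)=0$, and let $u=e^{i\alpha}$. The function $\varphi(r,\theta)=f(re^{i\theta})/r$ is bounded, and almost everywhere
$$\partial_uf=(\varphi+r\,\partial_r\varphi)\cos(\theta-\alpha)-\partial_\theta\varphi\,\sin(\theta-\alpha).$$
The weight $\mu(\theta)=1+\cos(2\theta+2\alpha)$ is nonnegative and has integral $2\pi$. It satisfies
$$2\mu\cos(\theta-\alpha)+\mu'\sin(\theta-\alpha)=2\cos(\theta-\alpha)+2\cos(3\theta+\alpha)=2\langle u,e^{i\theta}+e^{-3i\theta}\rangle.$$
Multiply $\partial_uf$ by $\mu$ and integrate by parts in $\theta$. For every $\eta>0$ and almost every small $r$, we obtain
$$\frac1\pi\int_0^{2\pi}\varphi(r,\theta)\,\langle u,e^{i\theta}+e^{-3i\theta}\rangle\,d\theta+r\,b'(r)\le f^\circ(0;u)+\eta.\tag{8}$$
Here $b(r)=\frac1{2\pi}\int_0^{2\pi}\mu\varphi\cos(\theta-\alpha)\,d\theta$ is bounded and locally Lipschitz for $r>0$.

Suppose that $F=\sum_{j=1}^kf_ju_j$ near $0$. We may normalize so that $|u_j|=1$ and $f_j(0)=0$. When we add the inequalities (8), the integrals add up to
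$$\frac1\pi\int_0^{2\pi}\langle F(e^{i\theta}),e^{i\theta}+e^{-3i\theta}\rangle\,d\theta=6.$$
Thus $6+r\sum_jb_j'(r)\le\sum_jf_j^\circ(0;u_j)+k\eta$. Average this over $(\varepsilon,r_0)$ with respect to $dr/r$. Since the $b_j$ are bounded, their contribution vanishes as $\varepsilon\to0$. Hence $\sum_jf_j^\circ(0;u_j)\ge6$, and Theorem 2 is proved. $\square$

## 5. The convex hull cannot be removed

For a map $\Phi$ that is Lipschitz near $0$, let $T\Phi(u)$ be the set of all limits of
$$\frac{\Phi(p_k+t_ku)-\Phi(p_k)}{t_k},\qquad p_k\to0,\quad t_k\to0^+.$$
This is Thibault's derivative [13] at the origin. We show that (C$_0$) would produce linear selections of $T\Phi$, and then that these need not exist.

Both sets of assumptions in Theorem 3 have the following consequences (for the first set, use Lemma 2):

- **(a)** $\mathcal DF(x)=\{JF(x)\}$ for affine $F$;
- **(b)** every element of $\mathcal D(\mathrm{id},F)(x)$ has the form $(I,A)$.

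**Lemma 4.** *Assume* (a), (b) *and* (C$_0$). *If $(I,A)\in\mathcal D(\mathrm{id},\Phi)(0)$, then $Au\in T\Phi(u)$ for every $u$.*

**Proof.** Put $\Gamma=(\mathrm{id},\Phi)$ and $E=(I,A)$. Suppose that $Au\notin T\Phi(u)$. Then $u\ne0$, and so $Eu\ne0$. Let $P$ be the orthogonal projection with kernel $\mathbb R\,Eu$.

We claim that $|\Gamma(q)-\Gamma(p)|\le C|P\Gamma(q)-P\Gamma(p)|$ for some $C$ and all $p,q$ near $0$. The argument is that of Kummer's injectivity criterion [7]. If the claim fails, there are distinct points $p_k,q_k\to0$ such that
$$\frac{\Gamma(q_k)-\Gamma(p_k)}{|q_k-p_k|}\to\lambda Eu\quad\text{for some }\lambda\ne0.$$
Exchanging $p_k$ and $q_k$ if necessary, we may take $\lambda>0$. With $t_k=\lambda|q_k-p_k|$, we get $q_k=p_k+t_ku+o(t_k)$. Hence $Au\in T\Phi(u)$, contrary to our assumption.

By the claim and the Lipschitz extension theorem, $\Gamma=H\circ P\circ\Gamma$ near $0$ for some Lipschitz map $H$. Put $\Lambda=(P\circ\Gamma,\Gamma)$, and apply (C$_0$) three times.

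1. The map $\Gamma$ is a linear projection of $\Lambda$. Hence $(E_1,E)\in\mathcal D\Lambda(0)$ for some $E_1$.
2. We have $\Lambda=(P,I)\circ\Gamma$. Hence $E_1=PE$.
3. We have $\Lambda=(\mathrm{id},H)\circ(P\circ\Gamma)$. By (b), $E=BE_1$ for some matrix $B$.

Therefore $Eu=BPEu=0$, a contradiction. $\square$

**Lemma 5.** *There is a Lipschitz map $\Phi:\mathbb R^3\to\mathbb R^{10}$ vanishing on $\mathbb Re_1$ for which no matrix $A$ satisfies both $Ae_1=0$ and $Au\in T\Phi(u)$ for all $u$.*

**Proof.** Write $p=(x,w)\in\mathbb R\times\mathbb R^2$. The map $\Phi$ has three ingredients.

First, let $r_1=|w|$ and $r_2=|w|+w_1/2$. Both lie between $|w|/2$ and $3|w|/2$.

Second, let $\gamma(s)=s\,e^{i\log s}/\sqrt2$, with $\gamma(0)=0$. This spiral has unit speed and contains no segment. By self-similarity,
$$|\gamma(s')-\gamma(s)|=\kappa(s/s')\,(s'-s)\qquad(0\le s<s'),$$
where $\kappa$ is continuous on $[0,1]$, $\kappa(1)=1$, and $\kappa<1$ on $[0,1)$.

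Third, take a smooth function $\chi$ supported in $(1/2,2)$ and equal to $1$ on $[2^{-1/2},2^{1/2}]$. Define $\phi=(\phi_0,\phi_1)$ by
$$\phi_l(x,w)=\sum_{j\in l+2\mathbb Z}2^j\chi(2^{-j}|w|)\exp(i\,2^{-j}x).$$
In each sum the terms have disjoint supports. Consequently $\phi$ is Lipschitz, vanishes for $w=0$, and satisfies
$$|\partial_x\phi|\ge1,\qquad|D^2\phi|\le C/|w|\qquad(w\ne0).\tag{9}$$

Put $\Phi=(r_1,r_2,\gamma\circ r_1,\gamma\circ r_2,\phi)$, with values in $\mathbb R^2\times\mathbb C^4$. Suppose that $A$ has the two stated properties.

Since $r_2-r_1$ is a nonzero linear function, the first two rows of $A$ differ. Choose $r\in\{r_1,r_2\}$ whose row is a nonzero linear form $\alpha$. The block of $A$ corresponding to $\gamma\circ r$ is bounded in modulus by $|\alpha|$, because $\gamma$ is $1$-Lipschitz. It therefore equals $\beta\alpha$ for some $\beta\in\mathbb C$.

Let $\alpha(u)\ne0$, and take sequences $p_k$ and $q_k=p_k+t_ku$ realizing $Au\in T\Phi(u)$. Let $R_k$ be the larger of $r(p_k)$ and $r(q_k)$, and let $\tau_kR_k$ be the smaller. Then
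$$\frac{(1-\tau_k)R_k}{t_k}\to|\alpha(u)|,\qquad\kappa(\tau_k)\to|\beta|.\tag{10}$$

If $u$ is a unit vector orthogonal to $e_1$, then $t_k\le|w(p_k)|+|w(q_k)|\le4R_k$. Hence $\limsup(1-\tau_k)\le4|\alpha(u)|$. The form $\alpha$ is nonzero on the plane $e_1^\perp$, since $\alpha(e_1)=0$. We can thus choose such a $u$ with $\alpha(u)$ nonzero and arbitrarily small. By the continuity of $\kappa$, it follows that $|\beta|=1$.

Now fix $u_0$ with $\alpha(u_0)\ne0$, and take $u=u_0+ae_1$. Since $|\beta|=1$, (10) forces $\tau_k\to1$, and then $t_k/R_k\to0$. Hence $t_k/|w(p_k)|\to0$. By (9), the block $A_\phi$ of $A$ corresponding to $\phi$ satisfies
$$|A_\phi u|=\lim_k|J\phi(p_k)\,u|\ge|a|-\operatorname{Lip}(\phi)\,|u_0|.$$
But $A_\phi u=A_\phi u_0$ does not depend on $a$. This is a contradiction for large $a$. $\square$

**Proof of Theorem 3.** Take $\Phi$ from Lemma 5, and let $\iota(s)=se_1$. The map $(\mathrm{id},\Phi)\circ\iota$ is linear, with derivative $(e_1,0)$. By (a), (b) and (C$_0$), the set $\mathcal D(\mathrm{id},\Phi)(0)$ contains a matrix $(I,A)$ with $Ae_1=0$. Lemmas 4 and 5 now contradict each other. $\square$

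## 6. Application to normed spaces

Let $X$ be a normed space and let $F$ be an $\mathbb R^m$-valued map, Lipschitz near $x_0\in X$. For a finite-dimensional subspace $V$, define $\mathcal J_VF(x_0)$ by (1), with $JF$ replaced by the derivative along $V$. The generalized Jacobian of Páles and Zeidan [9] is the set of continuous linear maps $A:X\to\mathbb R^m$ such that $A|_V\in\mathcal J_VF(x_0)$ for every such $V$.

**Corollary 2.** *Let $\mathcal D$ assign a set of continuous linear maps to each Lipschitz germ from a normed space to a finite-dimensional space. Assume* (P), *and assume* (L) *for continuous linear maps, with closures taken for pointwise convergence. Then $\mathcal DF(x_0)$ is contained in the Páles–Zeidan generalized Jacobian.*

**Proof.** Identify $V$ with $\mathbb R^n$, and fix $M$ and $c>\sigma_{\mathcal J_VF(x_0)}(M)$. Let $G:X\to V$ be a Lipschitz map equal to $M^TF$ near $x_0$. Near $x_0$, its divergence along $V$ is at most $c$ almost everywhere on each translate of $V$.

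The proof of Proposition 3 translates $x$ only by vectors of $V$, and its estimates are uniform in $x$. It therefore gives functions $f_j$ on $X\times\mathbb R$ and vectors $w_j\in V\times\mathbb R$ satisfying (4), with cost at most $c+\varepsilon$. The proof of Proposition 2, with traces taken on $V$, then gives $\langle\langle A|_V,M\rangle\rangle\le c+\varepsilon$ for all $A\in\mathcal DF(x_0)$. Since $\mathcal J_VF(x_0)$ is compact and convex, it contains $A|_V$. $\square$

## 7. The role of the assumptions; examples

### 7.1. The plenary hull

The rule $\operatorname{plen}\mathcal J$ satisfies (S), (U) and (P). It is strictly larger than $\mathcal J$: for the map (7), formula (2) and Theorem 2 give $\sigma_{\operatorname{plen}\mathcal JF(0)}(I)\ge6$. Thus (C) cannot be omitted from Theorem 1. By Corollary 1, every rule with $\mathcal J\subset\mathcal D\subset\operatorname{plen}\mathcal J$, other than $\mathcal J$ itself, already violates the chain rule when one of the two factors is linear.

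### 7.2. Strict differentiability and semicontinuity

Put $\mathcal DF(x)=\mathcal JF(x)$ if $F$ is strictly differentiable at $x$, and $\mathcal DF(x)=\operatorname{co}(\mathcal JF(x)\cup\{0\})$ otherwise. Strict differentiability is preserved by composition, so this rule satisfies (S) and (C). It is not contained in $\mathcal J$, as $F(x)=2x+|x|$ shows. Hence (U) cannot be omitted.

Replacing "strictly differentiable at $x$" by "$C^1$ near $x$" gives a rule that satisfies (U) and (C) and is again not contained in $\mathcal J$. Hence it is not enough to require (S) for $C^1$ maps.

### 7.3. A sum rule is not enough

For a real function $f$, Lipschitz near $0\in\mathbb R^2$, let $\omega(f)\in\mathbb R^2$ be the limit, along a fixed ultrafilter as $\varepsilon\to0^+$, of
$$\frac1{\pi|\log\varepsilon|}\int_\varepsilon^{r_0}\int_0^{2\pi}\frac{f(re^{i\theta})-f(0)}r\,(e^{i\theta}+e^{-3i\theta})\,d\theta\,\frac{dr}r.$$
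This limit does not depend on the small number $r_0$ and is linear in $f$. By (8), it belongs to the Clarke subdifferential of $f$ at $0$. Applied row by row to the map (7), it gives a matrix $\omega(F)$ of trace $6$, which lies outside $\mathcal JF(0)$. A linear selection of Clarke's subdifferential therefore need not select Clarke's Jacobian.

Adjoin $\omega(F)$ to $\mathcal JF(0)$ for all germs at $0\in\mathbb R^2$, and leave $\mathcal J$ unchanged elsewhere. The resulting rule satisfies (S), (U), (P), the sum rule $\mathcal D(F+G)\subset\mathcal DF+\mathcal DG$, and the second inclusion in (L). It is not contained in $\mathcal J$. The first inclusion in (L), which lets us restrict a map of $n+1$ variables to a hyperplane, is thus essential in Corollary 1.
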